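# A Pixelwise Proof of the NLRGS Error Bound for Hyperspectral Super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NLRGS model of Yang, Bai and Lu fuses a hyperspectral image (HSI) with a multispectral image (MSI) through a nonconvex low-rank and group-sparse decomposition. Its main theoretical guarantee is an error bound, whose original proof has two drawbacks: (a) it imports a subadditivity inequality for concave functions of singular values; (b) it passes through the Frobenius norm twice, which makes the constants grow with the image size. In this paper, we give a short, self-contained proof that measures every error with the group-sparse penalty. For (a), one orthogonal projection yields the only matrix inequality needed. For (b), we read the spectral constraint one pixel at a time. The proof establishes the full theorem under a weaker hypothesis, with constants independent of the image size.

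## 1 Introduction

An HSI resolves many spectral bands but few spatial details, and an MSI has the opposite strengths. Fusion seeks an image that has both. Since the observations do not determine this image, fusion models rely on priors, and one would like to know how far their solutions can be from the truth.

Yang, Bai and Lu [1] answered this question for their NLRGS model, which splits the image into a low-rank principal part and a group-sparse residual. Their main theorem [1, Theorem 4.4] bounds the errors in both parts by the size of the true residual. This theorem is our subject. We do not discuss the convergence of the algorithms in [1].

The original proof cites three lemmas, one of which is a triangle inequality for the low-rank penalty. It converts the low-rank penalty of the error to a Frobenius norm, places the error in a restricted set, applies an eigenvalue condition there, and converts the result to the group-sparse penalty. A second chain of conversions then treats the principal part.

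Two observations replace these steps. Firstly, the spectral constraint does not couple different pixels, so it compares the two errors directly in the group-sparse penalty. Secondly, changing one pixel is a rank-one change in each Fourier slice, so the low-rank penalty is 1-Lipschitz with respect to the group-sparse penalty. One use of optimality then gives both bounds.

Our contributions are the following:

- We prove the error bound using only the matrix singular value decomposition (SVD), the Cauchy–Schwarz inequality, Parseval's identity and scalar concavity.
- We replace the two size-dependent constants of [1] by one constant that depends only on the spectral response and the dictionaries. The resulting threshold on the weights cannot be lowered.
- We observe that the eigenvalue hypothesis of [1], read literally, fails whenever the MSI has fewer bands than the HSI. Our proof uses a weaker hypothesis that can hold in this setting.

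Section 2 reviews earlier work, and Section 3 fixes the notation, model and assumptions. Section 4 states the error bound, and Section 5 concludes. The complete proof is in Appendix A.

## 2 Related work

### 2.1 Error bounds for tensor recovery and fusion

Zhang *et al.* [2] derived worst-case error bounds for low-rank plus sparse tensor recovery. Yu and Bai [3] analyzed a nonconvex model using a tensor form of the restricted eigenvalue condition of Bickel *et al.* [4]. Yang *et al.* [1] brought this type of analysis to fusion, and we know of no other proof of their theorem. We keep their comparison of objective values, which is the last step of our proof. Rank conditions on the spectral response, such as the one used below, are familiar in subspace-based fusion; see Wei *et al.* [5].

### 2.2 Concave functions of singular values

Rotfel'd [6] proved that sums of concave functions of singular values are subadditive, and Thompson [7] extended this result. Valtonen Örnhag *et al.* [8, Theorem 1] deduced from subadditivity an equivalent inequality for sums of rank-one matrices. That inequality is our Lemma A.1, so its statement is not new. We prove it directly. The reduction to piecewise linear functions with one corner is also a known device, used for example by Bourin [9].

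## 3 Problem formulation

### 3.1 Preliminary

For $\mathcal A\in\mathbb R^{M\times N\times L}$, let $\mathcal A_{ij}\in\mathbb R^L$ be the fiber at pixel $(i,j)$. The mode-3 product is given by $(\mathcal A\times_3\mathbf D)_{ij}=\mathbf D\mathcal A_{ij}$. Let $\bar{\mathbf A}^{(k)}\in\mathbb C^{M\times N}$, $1\le k\le L$, be the frontal slices of the unnormalized discrete Fourier transform of $\mathcal A$ along mode 3. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $r:=\min\{M,N\}$.

**Definition 3.1** (MCP [10]). Fix $\theta>0$. Set $\psi(x)=x-x^2/(2\theta)$ for $0\le x\le\theta$, and $\psi(x)=\theta/2$ for $x>\theta$. Equivalently,

$$\psi(x)=\frac1\theta\int_0^\theta\min\{x,t\}\,dt. \tag{1}$$

Like each integrand, $\psi$ is nondecreasing, concave and subadditive, and $\psi(cx)\le c\psi(x)$ for $c\ge1$.

**Definition 3.2** (Low-rank and group-sparse penalties [1]).

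$$\|\mathcal A\|_\psi:=\frac1L\sum_{k=1}^L\sum_{l=1}^r\psi\big(\sigma_l(\bar{\mathbf A}^{(k)})\big),\qquad \|\mathcal A\|_{l_F^\psi}:=\sum_{i,j}\psi(\|\mathcal A_{ij}\|).$$

Because $\psi$ is nondecreasing and subadditive,

$$\|\mathcal A-\mathcal B\|_{l_F^\psi}\le\|\mathcal A\|_{l_F^\psi}+\|\mathcal B\|_{l_F^\psi},\qquad \psi(\|\mathcal A\|_F)\le\|\mathcal A\|_{l_F^\psi}. \tag{2}$$

### 3.2 The NLRGS model

The target image has size $M\times N\times H$. It is represented by coefficients $\mathcal L\in\mathbb R^{M\times N\times L_1}$ and $\mathcal E\in\mathbb R^{M\times N\times L_2}$ in dictionaries $\mathbf D_{\mathcal L}\in\mathbb R^{H\times L_1}$ and $\mathbf D_{\mathcal E}\in\mathbb R^{H\times L_2}$ with orthonormal columns. The spatial degradation is $\mathcal H_{spa}$. The spectral degradation is $\mathcal H_{spec}(\mathcal X)=\mathcal X\times_3\mathbf R$, where $\mathbf R\in\mathbb R^{h\times H}$. Given a registered HSI $\mathcal Y_R$, an MSI $\mathcal Z$ and weights $\alpha,\beta>0$, the model is

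$$\begin{aligned}\min_{\mathcal L,\mathcal E}\quad&\alpha\|\mathcal L\|_\psi+\beta\|\mathcal E\|_{l_F^\psi}\\ \text{s.t.}\quad&\mathcal H_{spa}(\mathcal L\times_3\mathbf D_{\mathcal L}+\mathcal E\times_3\mathbf D_{\mathcal E})=\mathcal Y_R,\\ &\mathcal H_{spec}(\mathcal L\times_3\mathbf D_{\mathcal L}+\mathcal E\times_3\mathbf D_{\mathcal E})=\mathcal Z.\end{aligned} \tag{3}$$

As in the analysis of [1], the true pair $(\mathcal L^\star,\mathcal E^\star)$ is feasible and nonlocal clustering is omitted. For an optimal solution $(\hat{\mathcal L},\hat{\mathcal E})$, put

$$\Delta\mathcal L:=\mathcal L^\star-\hat{\mathcal L},\qquad\Delta\mathcal E:=\mathcal E^\star-\hat{\mathcal E}.$$

### 3.3 The fundamental assumption

**Definition 3.3** (Restricted eigenvalue condition [1]). For $s>0$, the operator $\mathcal H_{spec}$ satisfies REC($s$) with constant $\xi>0$ if $\|\mathcal H_{spec}(\mathcal X)\|_F\ge\xi\|\mathcal X\|_F$ whenever $\|\mathcal X\|_\psi\le s$.

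We need only the following condition on a single pixel.

**Assumption 3.1.** There is $\xi>0$ such that $\|\mathbf R\mathbf D_{\mathcal L}\mathbf x\|\ge\xi\|\mathbf x\|$ for all $\mathbf x\in\mathbb R^{L_1}$.

**Remark 3.1.** **a)** REC($s$) implies Assumption 3.1 with the same $\xi$. To see this, apply it to a tensor whose only nonzero fiber is $\varepsilon\mathbf D_{\mathcal L}\mathbf x$. This tensor has $\|\cdot\|_\psi\le s$ for small $\varepsilon>0$.

**b)** The same test with a fiber in $\ker\mathbf R$ shows that REC($s$) fails when $h<H$. We make no use of this defect. Assumption 3.1 says only that $\mathbf R\mathbf D_{\mathcal L}$ has full column rank, which holds for generic $\mathbf R$ when $L_1\le h$.

## 4 Error bound of the NLRGS model

**Theorem 4.1.** Suppose that Assumption 3.1 holds, and let $c:=\max\{1,\|\mathbf R\mathbf D_{\mathcal E}\|_2/\xi\}$. If $\beta>\alpha c$, then every optimal solution of (3) satisfies

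$$\psi(\|\Delta\mathcal E\|_F)\le\|\Delta\mathcal E\|_{l_F^\psi}\le\frac{2\beta\|\mathcal E^\star\|_{l_F^\psi}}{\beta-\alpha c}, \tag{4}$$

$$\psi(\|\Delta\mathcal L\|_F)\le\|\Delta\mathcal L\|_{l_F^\psi}\le\frac{2c\beta\|\mathcal E^\star\|_{l_F^\psi}}{\beta-\alpha c}, \tag{5}$$

and

$$\psi(\|\Delta\mathcal L\|_F+\|\Delta\mathcal E\|_F)\le\frac{2(c+1)\beta\|\mathcal E^\star\|_{l_F^\psi}}{\beta-\alpha c}. \tag{6}$$

Appendix A contains the proof.

**Remark 4.1** (Theorem 4.1 contains [1, Theorem 4.4]). That theorem assumes REC($s$) for $s=r\psi(r^{-1/2}\|\Delta\mathcal L\|_F)$. For positive constants $v,w$ and $\beta>\alpha rv$, it asserts (4)–(6) with $c$ replaced by $rv$ in the denominators and by $MNw$ in the numerators. By Remark 3.1 a), Theorem 4.1 gives these bounds for all $v\ge c/r$ and $w\ge c/(MN)$. (If $s=0$, then $\Delta\mathcal L=0$ and the proof applies with $c=0$.)

This range includes the constants of [1]. With $\kappa:=\|\mathbf R\mathbf D_{\mathcal E}\|_F/\xi$, they are introduced there through the inequalities

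$$\psi(\kappa y/\sqrt r)\le v\psi(y),\qquad\psi(\kappa y/\sqrt{MN})\le w\psi(y). \tag{7}$$

Letting $y\to0$ and $y\to\infty$ gives $rv\ge\max\{\kappa\sqrt r,r\}\ge c\sqrt r$, and likewise $MNw\ge c\sqrt{MN}$.

**Remark 4.2.** The following complements are checked in Appendix B. They are not needed for the results above.

**a)** If $\mathcal E^\star=0$ and $\beta>\alpha c$, recovery is exact. It can fail whenever $\beta<\alpha c$.

**b)** Suppose that $\|\mathcal L\|_\psi$ in (3) is replaced by a sum over fixed clustered blocks, in which each entry of $\mathcal L$ occurs at most $q$ times in total. Then Theorem 4.1 holds with $qL_1\alpha$ in place of $\alpha$.

**c)** One might weaken the hypothesis of [1] by requiring the eigenvalue inequality only at $\Delta\mathcal L\times_3\mathbf D_{\mathcal L}$, and (7) only at $y=\|\Delta\mathcal E\|_F$. Lemma A.1 covers this variant too, with the constants $rv$ and $MNw$.

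## 5 Conclusion

The NLRGS error bound follows from two comparisons in the group-sparse penalty. The residual error controls the principal error, and the principal error controls the change in the low-rank penalty. Staying in this one penalty shortens the proof and removes the image size from the constants. Neither this proof nor the original one uses the spatial constraint. It would be natural to use that constraint to study the case $L_1>h$.

## References

[1] K. Yang, M. Bai and T. Lu. A hybrid registration and fusion method for hyperspectral super-resolution. arXiv:2407.05279, 2024.

[2] X. Zhang, D. Wang, Z. Zhou and Y. Ma. Robust low-rank tensor recovery with rectification and alignment. *IEEE Trans. Pattern Anal. Mach. Intell.*, 43, 2021.

[3] Q. Yu and M. Bai. Generalized nonconvex hyperspectral anomaly detection via background representation learning with dictionary constraint. *SIAM J. Imaging Sci.*, 17, 2024.

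[4] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37, 2009.

[5] Q. Wei, N. Dobigeon and J.-Y. Tourneret. Fast fusion of multi-band images based on solving a Sylvester equation. *IEEE Trans. Image Process.*, 24, 2015.

[6] S. Yu. Rotfel'd. Remarks on the singular numbers of a sum of completely continuous operators. *Funct. Anal. Appl.*, 1, 1967.

[7] R. C. Thompson. Convex and concave functions of singular values of matrix sums. *Pacific J. Math.*, 66, 1976.

[8] M. Valtonen Örnhag, C. Olsson and A. Heyden. Bilinear parameterization for differentiable rank-regularization. arXiv:1811.11088, 2018.

[9] J.-C. Bourin. Convexity or concavity inequalities for Hermitian operators. arXiv:math/0604201, 2006.

[10] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 38, 2010.

## Appendix

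### A. The Proof of Theorem 4.1

We first prove the matrix inequality and the Lipschitz property that follows from it.

**Lemma A.1.** Let $\mathbf X=\sum_p a_p\mathbf x_p\mathbf y_p^*$ be a finite sum, where $a_p\in\mathbb C$ and $\mathbf x_p,\mathbf y_p$ are unit vectors. Then

$$\sum_l\psi(\sigma_l(\mathbf X))\le\sum_p\psi(|a_p|).$$

**Proof.** By (1), it suffices to treat $\min\{\cdot,t\}$ in place of $\psi$. Let $\mathbf P$ be the orthogonal projection onto the span of those $\mathbf x_p$ with $|a_p|>t$, and let $\mathbf Q=\mathbf I-\mathbf P$. Take an SVD, so that $\mathbf X\mathbf v_l=\sigma_l\mathbf u_l$ with orthonormal families $(\mathbf u_l)$ and $(\mathbf v_l)$. Since $\|\mathbf P\mathbf u_l\|^2+\|\mathbf Q\mathbf u_l\|^2=1$,

$$\min\{\sigma_l,t\}\le t\|\mathbf P\mathbf u_l\|^2+\sigma_l\|\mathbf Q\mathbf u_l\|^2=t\,\mathbf u_l^*\mathbf P\mathbf u_l+\mathbf u_l^*\mathbf Q\mathbf X\mathbf v_l.$$

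Sum over $l$. As $\mathbf Q$ annihilates the terms with $|a_p|>t$, we get

$$\sum_l\min\{\sigma_l,t\}\le t\operatorname{tr}\mathbf P+\sum_{p:\,|a_p|\le t}|a_p|\sum_l|\mathbf u_l^*\mathbf Q\mathbf x_p|\,|\mathbf y_p^*\mathbf v_l|.$$

Here $\operatorname{tr}\mathbf P\le\#\{p:|a_p|>t\}$, and each inner sum is at most $\|\mathbf Q\mathbf x_p\|\|\mathbf y_p\|\le1$ by Cauchy–Schwarz. The right side is therefore at most $\sum_p\min\{|a_p|,t\}$. ∎

**Lemma A.2.** For all $\mathcal A,\mathcal F\in\mathbb R^{M\times N\times L}$,

$$\|\mathcal A+\mathcal F\|_\psi-\|\mathcal A\|_\psi\le\|\mathcal F\|_{l_F^\psi}.$$

**Proof.** Expand $\bar{\mathbf A}^{(k)}$ by its SVD, and expand $\bar{\mathbf F}^{(k)}=\sum_{i,j}\bar F^{(k)}_{ij}\mathbf e_i\mathbf e_j^*$ by its entries. Apply Lemma A.1 to their sum and average over $k$:

$$\|\mathcal A+\mathcal F\|_\psi\le\|\mathcal A\|_\psi+\sum_{i,j}\frac1L\sum_{k=1}^L\psi\big(|\bar F^{(k)}_{ij}|\big).$$

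By Cauchy–Schwarz and Parseval's identity, $\frac1L\sum_k|\bar F^{(k)}_{ij}|\le\|\mathcal F_{ij}\|$. Since $\psi$ is concave and nondecreasing, the $(i,j)$ term is at most $\psi(\|\mathcal F_{ij}\|)$. ∎

**Proof of Theorem 4.1.** Subtracting the spectral constraints for the two pairs gives $\mathbf R\mathbf D_{\mathcal L}\Delta\mathcal L_{ij}=-\mathbf R\mathbf D_{\mathcal E}\Delta\mathcal E_{ij}$ at every pixel. Hence $\|\Delta\mathcal L_{ij}\|\le c\|\Delta\mathcal E_{ij}\|$ by Assumption 3.1. Applying $\psi$ and summing over pixels, we obtain

$$\|\Delta\mathcal L\|_{l_F^\psi}\le c\|\Delta\mathcal E\|_{l_F^\psi}. \tag{A.1}$$

Now use (2), optimality, and then Lemma A.2 together with (A.1):

$$\begin{aligned}\beta\|\Delta\mathcal E\|_{l_F^\psi}&\le\beta\|\mathcal E^\star\|_{l_F^\psi}+\beta\|\hat{\mathcal E}\|_{l_F^\psi}\\&\le2\beta\|\mathcal E^\star\|_{l_F^\psi}+\alpha\big(\|\mathcal L^\star\|_\psi-\|\hat{\mathcal L}\|_\psi\big)\\&\le2\beta\|\mathcal E^\star\|_{l_F^\psi}+\alpha c\|\Delta\mathcal E\|_{l_F^\psi}.\end{aligned} \tag{A.2}$$

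Rearranging gives the right inequality in (4), and (A.1) then gives the right inequality in (5). The left inequalities are in (2). Adding (4) and (5) gives (6), because $\psi$ is subadditive. ∎

### B. Verification of Remark 4.2

**a)** Exact recovery follows from (6). For the converse, take $H=2$, $h=L_1=L_2=1$, $\mathbf D_{\mathcal L}=\mathbf e_1$, $\mathbf D_{\mathcal E}=\mathbf e_2$ and $\mathbf R=(1,\gamma)$ with $\gamma>0$. Then $\xi=1$ and $c=\max\{1,\gamma\}$. Let $\mathcal H_{spa}$ be a subsampling that discards pixel $(1,1)$, and let $\mathcal I$ be the indicator of that pixel.

The ratio $\psi(\gamma z)/\psi(z)$ tends to $\gamma$ as $z\to0$ and to $1$ as $z\to\infty$. If $\beta<\alpha c$, we can therefore choose $z>0$ with $\beta\psi(z)<\alpha\psi(\gamma z)$. Take $(\gamma z\mathcal I,0)$ as the true pair. Then $(0,z\mathcal I)$ is feasible and has smaller cost.

Any feasible pair costing at most $\beta\psi(z)$ satisfies $\sigma_1(\mathcal L)\le\gamma z$ and $\mathcal E=(\mathcal Z-\mathcal L)/\gamma$. These pairs form a nonempty compact set. Thus an optimal solution exists, and it is not the true pair.

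**b)** Apply Lemma A.2 to each block, and split its fibers into entries by subadditivity. The change in the clustered penalty is at most $q\sum_{i,j,k}\psi(|\Delta\mathcal L_{ijk}|)\le qL_1\|\Delta\mathcal L\|_{l_F^\psi}$. Insert this estimate in (A.2).

**c)** With $y=\|\Delta\mathcal E\|_F$, the spectral constraint gives $\|\Delta\mathcal L\|_F\le\kappa y$. Expanding both slices by their SVDs in the proof of Lemma A.2 gives $\|\mathcal L^\star\|_\psi-\|\hat{\mathcal L}\|_\psi\le\|\Delta\mathcal L\|_\psi$.

We now average as in [1]. The $rL_1$ singular values of the Fourier slices of $\Delta\mathcal L$ have mean square $\|\Delta\mathcal L\|_F^2/r$, and its $MN$ fiber norms have mean square $\|\Delta\mathcal L\|_F^2/(MN)$. Concavity and monotonicity of $\psi$, together with (7) and (2), give

$$\|\Delta\mathcal L\|_\psi\le r\psi(\kappa y/\sqrt r)\le rv\|\Delta\mathcal E\|_{l_F^\psi},$$

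$$\|\Delta\mathcal L\|_{l_F^\psi}\le MN\psi(\kappa y/\sqrt{MN})\le MNw\|\Delta\mathcal E\|_{l_F^\psi}.$$

Use the first estimate in the last line of (A.2), and the second in place of (A.1). ∎
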